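# Long Steps and the Exact Stability Bound for Perturbed Nonlinear Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boggs and Dennis bounded the limiting error of the iteration $x_{k+1}=x_k-t_k\tilde G(x_k)$ near a zero $x^*$ of $G$, when $\|\tilde G-G\|\le q$ and the steps lie in the stability interval of Euler's method. Suppose that the numerical range of $G'(x^*)$ lies in a sector with vertex $\sigma>0$, radius $L$ and fixed half-angle $\phi<\pi/2$, and that $\kappa=L/\sigma$ is large. Their steps then need, in the worst case, order $\kappa$ iterations per digit. We construct predetermined positive steps which locally keep the best possible limiting bound $q/\sigma$ along the whole sequence of iterates, apart from their factor $1/(1-r)$ for the nonlinearity, and which need only $O(\kappa^{(1+a)/2})$ iterations per digit, where $a=\pi/(2\pi-2\phi)$. For symmetric derivatives this is $O(\kappa^{3/4})$. No predetermined real sequence which keeps this bound for all such derivatives and perturbations is faster by more than a constant factor. For small $\varepsilon$ we also determine, up to an arbitrarily small power of $1+\varepsilon\kappa$, the best rate compatible with the bound $(1+\varepsilon)q/\sigma$.

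*Key words and phrases.* Nonlinear iterative methods, stability analysis, consistent approximations, long steps, numerical range.

## 1. Introduction

Methods for minimization, nonlinear equations and nonlinear least squares commonly seek a zero $x^*$ of a map $G\colon R^n\to R^n$ which can be evaluated only approximately. If, for instance, derivatives are replaced by difference quotients, the iteration actually performed is

$$x_{k+1}=x_k-t_k\tilde G(x_k),\qquad k=0,1,\dots, \tag{1.1}$$

where $\|\tilde G(x)-G(x)\|\le q$ near $x^*$.

Boggs and Dennis [3] analyzed (1.1) as Euler's method for the continuous analogue $x'=-\tilde G(x)$. Their main result [3, Theorem 4.3] assumes that the eigenvalues $\lambda$ of $A=G'(x^*)$ have positive real parts and that the steps lie in a compact subinterval of $(0,\min 2\operatorname{Re}\lambda/|\lambda|^2)$. It bounds the limiting error by a multiple of $q$. When $A$ is symmetric with smallest eigenvalue $\sigma$ and the steps are short enough, the bound is that of the differential equation,

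$$\limsup_{k\to\infty}\|x_k-x^*\|\le \frac{q}{\sigma(1-r)}. \tag{1.2}$$

Here $r\in(0,1)$ accounts for the nonlinearity and is small in a small neighborhood of $x^*$. The constant $1/\sigma$ cannot be lowered, since a constant perturbation moves the zero by $q/\sigma$.

The restriction on the steps is costly. If $A$ has the eigenvalues $\sigma$ and $\sigma+L$, it limits the reduction of the error per step to a factor $1-O(\sigma/L)$. Longer steps can be faster, but they magnify earlier errors. The purpose of this paper is to find how fast (1.1) can converge while (1.2) remains true with the same constant.

Fix $0\le\phi<\pi/2$ and put

$$\Omega=\{z\colon |z|\le1,\ |\arg z|\le\phi\},\qquad a=\frac{\pi}{2(\pi-\phi)}\in[\tfrac12,1).$$

We use any inner product norm on $R^n$, extended to $C^n$. Let $\mathcal A=\mathcal A(\sigma,L,\phi)$ be the class of real square matrices whose numerical range $W(A)$ lies in $\sigma+L\Omega$, and let $\kappa=L/\sigma$. The case $\phi=0$ is that of symmetric matrices with spectrum in $[\sigma,\sigma+L]$. Every matrix admitted in [3] belongs to such a class for a suitable inner product (see Section 4). We say that an iteration has *rate* $\rho$ if its initial error decays like $e^{-\rho k}$.

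For large $\kappa$ we construct positive steps, depending only on $\sigma,L,\phi$, which give (1.2) locally for every $A\in\mathcal A$ at a rate of order $(1-r)\kappa^{-(1+a)/2}$. We then show that this power of $\kappa$ is optimal. More generally, let $\rho^*(\varepsilon)$ be the best rate of a predetermined real sequence which guarantees the limiting bound $(1+\varepsilon)q/\sigma$ for all linear problems in $\mathcal A$. For small $\varepsilon\ge0$, any $\eta\in(0,1]$ and large $\kappa$,

$$c_\eta\,\kappa^{-\frac{1+a}2}(1+\varepsilon\kappa)^{\frac{1-a}2-\eta}\le\rho^*(\varepsilon)\le C\,\kappa^{-\frac{1+a}2}(1+\varepsilon\kappa)^{\frac{1-a}2}. \tag{1.3}$$

Thus $\rho^*(0)$ has exact order $\kappa^{-3/4}$ in the symmetric case. The constants depend on $\phi$ but not on $n$.

Our approach is to compare a product of consecutive Euler steps with the flow of the continuous analogue. A product covering a long time is a contraction. One covering a short time may have a large norm, but its expansion of a given vector is controlled by the energy which the flow removes from that vector. The contraction of old errors therefore pays for the expansion of recent ones, as long as the steps are at most a small multiple of $(\sigma L)^{-1/2}$. Section 2 constructs the steps and Section 3 makes this comparison. The main theorem is in Section 4, its optimality in Section 5, and applications in Section 6.

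Long steps have a considerable history. For symmetric linear problems, Young's Chebyshev steps [18] give a rate of order $\kappa^{-1/2}$. Lebedev and Finogenov [11] and Nikolaev and Samarskii [12] ordered them so as to control the propagation of errors through a cycle. The result closest to ours is that of Agarwal, Goel and Zhang [1], who bound the effect of gradient errors on every iterate of such a cycle by $o(\kappa^{1.73})\,q/\sigma$. He and Jiang [7] insert shorter cycles around the long steps to control, up to a constant factor, the quadratic error sums arising in nonconvex minimization. The silver steps of Altschuler and Parrilo [2] need $O(\kappa^{0.7865})$ iterations per digit for all smooth strongly convex functions, with exact gradients. We know of no earlier result for (1.1) which keeps the constant in (1.2) at a rate better than order $1/\kappa$. For methods with memory, speed and robustness have been studied under other measures of error [6], [13], [16]. Our lower bound does not apply to those methods.

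Several devices are borrowed. Fischer and Reichel [5] ordered complex Richardson parameters by the van der Corput sequence, and Wu, Zheng, Cai and Luo [17] use power-law steps for the extragradient method. The summable weights in Lemma 2.1 are suggested by Ingham's construction [8]. Our lower bound first limits the longest step and then the mean step, a plan used for a different problem in [10] and [15]. In particular, Lemma 5.3 is a sectorial counterpart of [15, Lemma 2.3].

## 2. A Sequence of Step Lengths

The letters $c,C$ denote positive constants depending only on $\phi$, unless a subscript shows a further dependence. Their values may change from line to line. Put $b=2/\cos\phi$, and let $\tau=2^N$ with $N\ge0$ an integer.

For $s>0$, $z\in\Omega$ and $\omega=|z|$, expansion of $|1-sz|^2$ gives

$$|1-sz|\le|1-s\omega e^{i\phi}|,\qquad\text{and}\qquad |1-sz|\le e^{-s\omega/b}\ \text{ if } s\omega\le\cos\phi. \tag{2.1}$$

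The exponent $a$ enters through the identity

$$\int_0^\infty\log|1-e^{i\phi}/\xi|\;\xi^{a-1}\,d\xi=0. \tag{2.2}$$

This is the real part of $\int_0^\infty\log(1+\zeta/\xi)\xi^{a-1}d\xi=\pi\zeta^a/(a\sin\pi a)$ at $\zeta=e^{i(\phi-\pi)}$, taken as a limit if $\phi=0$.

We first choose the distribution of the reciprocals of the steps.

**LEMMA 2.1.** *There is a probability measure $\nu$ on $[b/\tau,b]$ with the following properties.*

(i) *On $[b/\tau,b)$ it has a density at most $C\xi^{a-1}$, and $\Phi(\xi)\equiv\nu((0,\xi])\le C\xi^a$ for all $\xi>0$.*

(ii) $c\tau^{1-a}\le\int\xi^{-1}d\nu\le C\tau^{1-a}$.

(iii) *The function $U(\omega)=\int\log|1-\omega e^{i\phi}/\xi|\,d\nu(\xi)$ satisfies*

$$U(\omega)\le-\frac{c\,\omega^a}{(1+\log\min\{1/\omega,\tau\omega\})^2},\qquad 1/\tau\le\omega\le1.$$

*Proof.* For $0\le m\le N$ let $\gamma_m=(1+\min\{m,N-m\})^{-2}$, and let $\Gamma(\xi)$ be the sum of those $\gamma_m$ for which $b2^{-m}\le\xi$. Then $\Gamma=0$ below $b/\tau$, and $1\le\Gamma\le4$ elsewhere. Let $\nu_0$ consist of the density $\Gamma(\xi)\xi^{a-1}$ on $(0,b)$ and an atom of mass $8b^{a+1}/(1-a)$ at $b$. Its total mass lies between $c$ and $C$. We take $\nu$ to be its normalization, and (i) and (ii) follow by integration.

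Define $H(t)=\int_t^\infty\log|1-e^{i\phi}/\xi|\,\xi^{a-1}d\xi$. The integrand is positive for $\xi<1/(2\cos\phi)$ and negative for larger $\xi$. By (2.2), therefore, $H<0$ on $(0,\infty)$, and by continuity $H\le-c$ on $[b,2b]$.

For $\xi\ge b$ we have $\log|1-\omega e^{i\phi}/\xi|\ge-2\omega/\xi$. The integral of this logarithm against $\Gamma(\xi)\xi^{a-1}$ over $(b,\infty)$ is thus at least $-8\omega b^{a-1}/(1-a)$. By (2.1), the atom contributes at most this amount. Hence

$$\int\log|1-\omega e^{i\phi}/\xi|\,d\nu_0\le\int_0^\infty\log|1-\omega e^{i\phi}/\xi|\,\Gamma(\xi)\xi^{a-1}d\xi=\omega^a\sum_{m=0}^N\gamma_mH(b2^{-m}/\omega).$$

All terms are negative. Keep only the one with $2^{-m-1}<\omega\le2^{-m}$. For this term $\min\{m,N-m\}\le1+\log_2\min\{1/\omega,\tau\omega\}$, which proves (iii). ∎

*Definition 2.2.* For $k\ge0$ write $k+1=\sum_l\beta_l2^l$ in binary, and let $v_k=\sum_l\beta_l2^{-l-1}$ (the van der Corput sequence). Put

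$$\xi_k=\min\{\xi\colon\Phi(\xi)\ge v_k\},\qquad s_k=1/\xi_k.$$

Thus $\xi_k\le\xi$ if and only if $v_k\le\Phi(\xi)$. Also $1/b\le s_k\le\tau/b$, and $s_k\le Cv_k^{-1/a}$ by Lemma 2.1(i).

A *block* is a finite set $J$ of consecutive indices. We write

$$K=|J|,\qquad S_J=\sum_{i\in J}s_i,\qquad \bar s_J=\max_{i\in J}s_i,\qquad R_J(z)=\prod_{i\in J}(1-s_iz),$$

and $\|R_J\|_\Omega=\max_\Omega|R_J|\ge1$. An index $i\in J$ is *exceptional* in $J$ if $v_i<1/(2K)$.

**LEMMA 2.3.** *Let $J$ be a nonempty block.*

(i) *For $0\le v\le1$, $\;|\#\{i\in J\colon v_i\le v\}-Kv|\le1+\log_2(1+2Kv)$.*

(ii) *At most one index is exceptional, and the sum of the $s_i$ over the other indices is at most $CK^{1/a}$. There is no exceptional index if $J=\{0,\dots,K-1\}$, or if $J=\{k-K,\dots,k-1\}$ and $k+1$ is divisible by a power of two larger than $K$.*

(iii) $cK\tau^{-a}-C\le S_J/\tau\le CK\tau^{-a}+C$.

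*Proof.* The condition that $v_i$ lie in a given half-open dyadic interval of length $2^{-l}$ prescribes $i$ modulo $2^l$. The number of such $i\in J$ therefore differs from $K2^{-l}$ by less than 1.

Choose $m$ with $K\le2^m<2K$, and put $v'=2^{-m}\lfloor2^mv\rfloor$. Then $[0,v')$ is a union of at most $\log_2(1+2^mv)$ dyadic intervals, one for each nonzero binary digit of $v'$. The interval $[v',v]$ contains at most one of the points, and $K(v-v')<1$. This proves (i).

An exceptional point lies in $[0,2^{-m})$, so there is at most one. Every other point lies in an interval $[2^{-l-1},2^{-l})$ with $2^l<2K$. That interval contains at most $3K2^{-l}$ points, each with $s_i\le C2^{l/a}$. Since $a<1$, summation over $l$ gives $CK^{1/a}$. For the two special blocks, the largest power of two dividing $i+1$ is at most $K$, so that $v_i\ge1/(2K)$. This proves (ii).

Finally, by (i) and Lemma 2.1(i),

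$$\Big|S_J-K\int\xi^{-1}d\nu\Big|\le\int_{b/\tau}^\infty\big|\#\{i\in J\colon\xi_i\le\xi\}-K\Phi(\xi)\big|\,\frac{d\xi}{\xi^2}\le C\tau\log(2+K\tau^{-a}),$$

and (iii) follows from Lemma 2.1(ii). ∎

**LEMMA 2.4.** *Let $J$ be a nonempty block and $X=\min\{K,1+\tau^a/K\}$. If $z\in\Omega$, $|z|\ge1/\tau$ and $y=K|z|^a$, then*

$$\log|R_J(z)|\le\log(1+\bar s_JK^{-1/a})+C(1+y^{1/8})-\frac{c\,y^{1/2}}{\log^2(2X)}. \tag{2.3}$$

*Moreover, for every $\eta>0$,*

$$\|R_J\|_\Omega\le C_\eta X^\eta(1+\bar s_JK^{-1/a}). \tag{2.4}$$

*Proof.* By (2.1) we may take $z=\omega e^{i\phi}$. An exceptional factor, if there is one, has modulus at most

$$1+\bar s_J\omega\le(1+\bar s_JK^{-1/a})(1+y^{1/a}). \tag{2.5}$$

Let $J'$ be the set of remaining indices, and put $\Delta(\xi)=\#\{i\in J'\colon\xi_i\le\xi\}-K\Phi(\xi)$. The count is zero when $K\Phi(\xi)<1/2$. Using Lemma 2.3(i) in the other case, we obtain

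$$|\Delta(\xi)|\le C\log(1+K\xi^a),\qquad\xi>0.$$

Put $\chi=1/(2+y)$ and $\psi(\xi)=\log\max\{|1-z/\xi|,\chi\}$. Since $|1-z/\xi|\ge|1-\omega/\xi|$, the truncation acts only where $2\omega/3<\xi<2\omega\le b$. There it adds at most $\log^+(2\chi\omega/|\xi-\omega|)$. Hence

$$K\int\psi\,d\nu\le KU(\omega)+CK\chi\omega^a\le KU(\omega)+C.$$

The function $\Delta$ is bounded and vanishes near 0, and $\psi(\infty)=0$. Integration by parts gives

$$\sum_{i\in J'}\psi(\xi_i)-K\int\psi\,d\nu=-\int_0^\infty\Delta(\xi)\psi'(\xi)\,d\xi.$$

Outside $[\omega/2,2\omega]$ we have $|\psi'(\xi)|\le3\omega/(\xi(\xi+\omega))$. On that interval $\psi$ has at most two monotone pieces, because $|1-z/\xi|^2$ is convex in $1/\xi$, and its values lie in $[\log\chi,\log3]$. The last integral is therefore at most

$$C\int_0^\infty\frac{\log(1+yt^a)}{t(1+t)}\,dt+C\log(1+2y)\log(3/\chi)\le C\log^2(2+y)$$

in absolute value. Together with (2.5), this shows that

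$$\log|R_J(z)|\le\log(1+\bar s_JK^{-1/a})+C\log^2(2+y)+KU(\omega).$$

If $y\le1$, then (2.3) follows from $U\le0$. If $y\ge1$, then $1/\omega\le K^{1/a}$ and $\tau\omega=(y\tau^a/K)^{1/a}$, so $\min\{1/\omega,\tau\omega\}\le(yX)^{1/a}$. Lemma 2.1(iii) now gives $KU(\omega)\le-cy^{1/2}/\log^2(2X)$, and (2.3) follows again.

The maximum over $y$ of the last two terms in (2.3) is at most $C\log^{2/3}(2X)\le\eta\log X+C_\eta$. For $|z|\le1/\tau$, (2.1) gives $|R_J(z)|\le1$. This proves (2.4). ∎

## 3. Comparison with the Continuous Analogue

Let $B$ be a matrix with $W(B)\subset\Omega$. We use two published inequalities. The first, due to Crouzeix and Palencia [4], states that

$$\|f(B)\|\le(1+\sqrt2)\max_\Omega|f| \tag{3.1}$$

for $f$ analytic near $\Omega$. The second is the Schwarz inequality for sectorial forms [9, Chapter VI, §1.2],

$$|\langle Bu,v\rangle|\le(1+\tan\phi)(\operatorname{Re}\langle Bu,u\rangle)^{1/2}(\operatorname{Re}\langle Bv,v\rangle)^{1/2}. \tag{3.2}$$

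The energy removed from $u$ by the flow in time $S$ is

$$D_S(u)=\|u\|^2-\|e^{-SB}u\|^2=2\int_0^S\operatorname{Re}\langle Be^{-tB}u,e^{-tB}u\rangle\,dt.$$

It is nondecreasing in $S$ and lies between 0 and $\|u\|^2$.

**LEMMA 3.1.** *Let $S>0$, and let $R$ be a polynomial such that $|R(z)-e^{-Sz}|\le g\min\{1,S|z|\}^2$ on $\Omega$. Then*

$$\|R(B)u\|^2\le\|u\|^2-D_S(u)+C(g+g^2)D_S(u).$$

*Proof.* Put $E=e^{-SB}$. For every $v$,

$$\langle(I-E)u,v\rangle=2\int_0^{S/2}\langle Be^{-tB}u,e^{-tB^*}v\rangle\,dt.$$

By (3.2) and the Cauchy–Schwarz inequality, its modulus is at most $CD_S(u)^{1/2}\|v\|$. Thus $\|(I-E)u\|^2\le CD_S(u)$.

Since $0\le I-E^*E\le I$, we also have $\|(I-E^*E)u\|^2\le D_S(u)$. The identity $(I-E^*)Eu=(E-I)u+(I-E^*E)u$ then gives $\|(I-E^*)Eu\|^2\le CD_S(u)$.

On $\Omega$ we have $|1-e^{-Sz}|\ge1-e^{-S|z|\cos\phi}\ge c\min\{1,S|z|\}$. Hence $f(z)=(R(z)-e^{-Sz})/(1-e^{-Sz})^2$ has a removable singularity at 0 and is analytic near $\Omega$, and $\|f(B)\|\le Cg$ by (3.1). Now $R(B)=E+(I-E)f(B)(I-E)$, so

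$$\|R(B)u\|^2=\|Eu\|^2+2\operatorname{Re}\langle f(B)(I-E)u,(I-E^*)Eu\rangle+\|(I-E)f(B)(I-E)u\|^2.$$

The preceding estimates bound the last two terms by $CgD_S(u)$ and $Cg^2D_S(u)$. ∎

**LEMMA 3.2.** *There is $M\ge1$, depending only on $\phi$, with the following property. If $J$ is a block, $\|u\|=1$ and $D=D_{M\tau}(u)$, then*

$$\|R_J(B)u\|\le1-D/4\quad\text{if }S_J\ge M\tau, \tag{3.3}$$

$$\|R_J(B)u\|^2\le1+C\|R_J\|_\Omega^2\,D\quad\text{if }S_J<M\tau. \tag{3.4}$$

*Proof.* Write $S=S_J$ and $\omega=|z|$, and suppose first that $S\ge M\tau$.

If $\omega\le1/\tau$, both $1-s_iz$ and $e^{-s_iz}$ have modulus at most $e^{-s_i\omega/b}$, and they differ by at most $s_i^2\omega^2/2$. Replacing the factors one at a time gives

$$|R_J(z)-e^{-Sz}|\le C\tau S\omega^2e^{-S\omega/b}\le(C/M)\min\{1,S\omega\}^2.$$

If $\omega\ge1/\tau$, then $S\omega\ge M$ and $|e^{-Sz}|\le e^{-M\cos\phi}$. By Lemma 2.3(iii), $y\ge K\tau^{-a}\ge cM-C$. For large $M$ this implies $X\le2$ and $\bar s_JK^{-1/a}\le1$. Then (2.3) shows that $|R_J(z)|\to0$ as $M\to\infty$, uniformly in $\tau$, $J$ and $z$.

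We can therefore fix $M$ so that Lemma 3.1 applies with $C(g+g^2)\le1/2$. It gives $\|R_J(B)u\|^2\le1-D_S(u)/2\le1-D/2$, and (3.3) follows.

Now let $S<M\tau$. The empty block is trivial. For $S\omega\le1$, both $R_J(z)$ and $e^{-Sz}$ differ from $1-Sz$ by at most $e^{S\omega}-1-S\omega\le S^2\omega^2$. Thus Lemma 3.1 applies with $g=2\|R_J\|_\Omega$, and $D_S(u)\le D$ gives (3.4). ∎

We call a block *short* if $S_J<M\tau$, and *long* otherwise. By Lemma 2.3(iii), there is a power of two $P\le C\tau^a$ such that every short block has at most $P-2$ elements. An index $k$ is a *cycle end* if $P$ divides $k+1$.

**LEMMA 3.3.** *Let $k\ge1$, and put $R_j=R_{\{j+1,\dots,k-1\}}$ for $0\le j<k$. Suppose that $\|u\|=1$, $0\le w_j\le s_j$ and $\sum_{j<k}w_j\le V$, and set $Z=\sum_{j<k}w_j\|R_j(B)u\|$. There is $c_0\in(0,1]$, depending only on $\phi$, such that:*

(i) *$Z\le V$ if $\tau^2\le c_0V$;*

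(ii) *$Z\le V+C_\eta(\tau^2/V)^{1+\eta}$ for $0<\eta\le1$;*

(iii) *$Z\le V$ if $\tau\le c_0V$ and $k$ is a cycle end.*

*Proof.* Call $j$ short if the block defining $R_j$ is short. For $1<\theta\le2$ put

$$\Lambda_\theta=\sum_{j\text{ short}}s_j\|R_j\|_\Omega^\theta.$$

Since $\sqrt{1+t}\le1+t^{\theta/2}$ for $t\ge0$, and $D\le D^{\theta/2}$, Lemma 3.2 gives

$$Z\le V-VD/4+C\Lambda_\theta D^{\theta/2}. \tag{3.5}$$

We claim that $\Lambda_\theta\le C_\theta\tau^\theta$, and that $\Lambda_2\le C\tau$ at a cycle end. The index $j=k-1$ contributes at most $\tau$. Divide the other short indices into groups according to the inequality $2^m\le k-1-j<2^{m+1}$. Only groups with $2^m\le C\tau^a$ occur.

Let $J_m$ be the block extending from the least index of the $m$th group to $k-1$. Then $2^m<|J_m|\le2^{m+1}$. By Lemma 2.3(ii), the $s_i$ which are not exceptional in $J_m$ have sum at most $C2^{m/a}$.

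Apply (2.4) with the exponent $\eta'=(\theta-1)/4$. Every $j$ in the group satisfies $\|R_j\|_\Omega\le C_\theta2^{m\eta'}\tau2^{-m/a}$. If $j$ is exceptional in $J_m$, then no later index of $J_m$ is exceptional, and so $\|R_j\|_\Omega\le C_\theta2^{m\eta'}$. The group therefore contributes at most

$$C_\theta2^{m\theta\eta'}\big[2^{m/a}(\tau2^{-m/a})^\theta+\tau\big]\le C_\theta\,\tau^\theta\,2^{m\theta\eta'-m(\theta-1)/a}.$$

As $\theta\eta'<(\theta-1)/a$, these bounds have sum at most $C_\theta\tau^\theta$.

At a cycle end, $|J_m|<P$, so $J_m$ has no exceptional index. Then (2.4) gives $\|R_j\|_\Omega\le C(\tau^a2^{-m})^{1/4}$. The group contributes at most $C2^{m/a}(\tau^a2^{-m})^{1/2}$ to $\Lambda_2$, and the sum over $2^m\le C\tau^a$ is at most $C\tau$. This proves the claim.

Statements (i) and (iii) now follow from (3.5) with $\theta=2$. For (ii), take $\theta=2(1+\eta)/(2+\eta)$. The maximum of $C_\theta\tau^\theta D^{\theta/2}-VD/4$ over $D\ge0$ is a constant times $(\tau^2/V)^{\theta/(2-\theta)}$, and $\theta/(2-\theta)=1+\eta$. ∎

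## 4. Stability Analysis for the Iteration

We can now prove the main result. The parameter $\tau$ bounds the steps in units of $1/L$.

**THEOREM 4.1.** *Let $0<\eta\le1$. There are positive constants $c_1$, depending only on $\phi$, and $C_1,C_2$, depending only on $\phi$ and $\eta$, for which the following holds. Let $\tau$ be a power of two with $1\le\tau\le c_0\kappa$, and put*

$$t_k=\frac{s_k}{L+\sigma s_k},\qquad\rho=\frac{c_1\tau^{1-a}}{\kappa},\qquad\varepsilon=\begin{cases}0,&\tau^2\le c_0\kappa,\\ C_1\kappa^{-1}(\tau^2/\kappa)^{1+\eta},&\tau^2>c_0\kappa.\end{cases} \tag{4.1}$$

*Let $A\in\mathcal A(\sigma,L,\phi)$ and $0\le r<1$. Assume that, for $\|x-x^*\|\le\delta$,*

$$\|G(x)-A(x-x^*)\|\le\frac{r\sigma}{1+\varepsilon}\|x-x^*\|,\qquad\|\tilde G(x)-G(x)\|\le q. \tag{4.2}$$

*Put $\alpha=C_2\kappa^\eta\|x_0-x^*\|/(1-r)$, and assume that $\alpha+(1+\varepsilon)q/(\sigma(1-r))\le\delta$. Then the iterates (1.1) satisfy*

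$$\|x_k-x^*\|\le\alpha e^{-(1-r)\rho k}+\frac{(1+\varepsilon)q}{\sigma(1-r)},\qquad k\ge0. \tag{4.3}$$

*At cycle ends, the factor $1+\varepsilon$ in (4.3) may be omitted.*

*Proof.* By scaling we may take $L=1$ and $\sigma=1/\kappa$. Put $B=A-\sigma I$. Both $B$ and $B^*$ have numerical range in $\Omega$, and

$$I-t_iA=(1-\sigma t_i)(I-s_iB),\qquad s_i=t_i/(1-\sigma t_i).$$

For $0\le\mu\le\sigma$ write $\pi_k(\mu)=\prod_{i<k}(1-\mu t_i)>0$. With $e_k=x_k-x^*$ and $d_j=Ae_j-\tilde G(x_j)$, we have

$$e_k=\pi_k(\sigma)R_{\{0,\dots,k-1\}}(B)e_0+\sum_{j<k}t_jQ_jd_j,\qquad Q_j=\prod_{j<i<k}(I-t_iA). \tag{4.4}$$

The matrix $R_{\{0,\dots,k-1\}}(B)$ has norm at most $\Lambda\equiv C_\eta\kappa^\eta$, where we take $\Lambda\ge1$. For a long block this follows from (3.3). For a short block, $k\le C\kappa$ and there is no exceptional index, so it follows from (2.4) and (3.1).

Next let $0\le\mu<\sigma$, and define

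$$w_j=\frac{t_j}{1-\mu t_j}\prod_{j<i<k}\frac{1-\sigma t_i}{1-\mu t_i}\le s_j.$$

Since $(\sigma-\mu)t_j/(1-\mu t_j)=1-(1-\sigma t_j)/(1-\mu t_j)$, the sum of these weights telescopes and is at most $V=1/(\sigma-\mu)$. Note that $V\ge\kappa$. Lemma 3.3, applied to $B^*$, shows that for every unit vector $u$,

$$\sum_{j<k}t_j\pi_j(\mu)\|Q_j^*u\|=\pi_k(\mu)\sum_{j<k}w_j\|R_j(B^*)u\|\le\frac{(1+\varepsilon)\pi_k(\mu)}{\sigma-\mu}. \tag{4.5}$$

Here $C_1$ is the constant of Lemma 3.3(ii). At a cycle end, (4.5) holds without the factor $1+\varepsilon$.

Now fix $\mu=(1-r)\sigma/2$ and $\alpha_0=2\Lambda\|e_0\|/(1-r)$, and take $C_2$ large enough that $\alpha_0\le\alpha$. We prove by induction that

$$\|e_k\|\le\alpha_0\pi_k(\mu)+\frac{(1+\varepsilon)q}{\sigma(1-r)}. \tag{4.6}$$

This is clear for $k=0$. If it holds for all $j<k$, those iterates lie in the ball where (4.2) applies, and

$$\|d_j\|\le\frac{r\sigma\alpha_0}{1+\varepsilon}\pi_j(\mu)+\frac q{1-r}.$$

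Take the inner product of (4.4) with a unit vector, and use (4.5) once with this $\mu$ and once with $\mu=0$. The result is

$$\|e_k\|\le\Big(\Lambda\|e_0\|+\frac{2r}{1+r}\alpha_0\Big)\pi_k(\mu)+\frac{(1+\varepsilon)q}{\sigma(1-r)}.$$

The quantity in parentheses is at most $\alpha_0$, so (4.6) holds. At a cycle end the same calculation gives the last term without $1+\varepsilon$.

Finally, $t_i\ge s_i/2$ because $\sigma s_i\le1$. By Lemma 2.3(iii),

$$\pi_k(\mu)\le\exp\{-(1-r)(ck\tau^{1-a}-C\tau)/(4\kappa)\}\le Ce^{-(1-r)\rho k}$$

for a suitable $c_1$. Enlarging $C_2$ gives (4.3). ∎

We restate the case $\varepsilon=0$ in the language of [3]. There, a family $\tilde G(x,p)$ is called a *consistent approximation rule* for $G$ if it tends to $G(x)$ uniformly on compact sets as $p\to0$.

**COROLLARY 4.2.** *Let $G(x^*)=0$, and let $G$ have a Fréchet derivative $A\in\mathcal A(\sigma,L,\phi)$ at $x^*$, with $\kappa\ge1/c_0$. Let $\tilde G(x,p)$ be a consistent approximation rule for $G$ near $x^*$. Use the steps (4.1), with $\tau$ the largest power of two such that $\tau^2\le c_0\kappa$. Then for each $r\in(0,1)$ there is $\delta>0$ such that, for all sufficiently small $\|p\|$ and $\|x_0-x^*\|$ and all $k$,*

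$$\|x_k-x^*\|\le\frac{C\kappa\|x_0-x^*\|}{1-r}\exp\{-c(1-r)\kappa^{-(1+a)/2}k\}+\frac{q(p)}{\sigma(1-r)}, \tag{4.7}$$

*where $q(p)=\sup_{\|x-x^*\|\le\delta}\|\tilde G(x,p)-G(x)\|$.*

*Proof.* Differentiability provides a $\delta$ for which the first inequality of (4.2) holds with $\varepsilon=0$. Consistency gives $q(p)\to0$. Apply Theorem 4.1 with $\eta=1$, noting that $\tau^2>c_0\kappa/4$. ∎

The condition on $\kappa$ can always be met by increasing $L$. The condition on the numerical range can be met for every $A$ whose eigenvalues have positive real parts. Choose $\sigma>0$ below those real parts, and let $Y$ be the positive definite solution of

$$(A-\sigma I)^TY+Y(A-\sigma I)=I.$$

In the inner product defined by $Y$, the set $W(A-\sigma I)$ is a compact subset of the open right half-plane, and so it lies in some $L\Omega$. Returning to the Euclidean norm costs the square root of the condition number of $Y$.

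## 5. Optimality of the Rate

To show that these steps cannot be essentially improved, we need only linear problems in two dimensions.

*Definition 5.1.* Let $\rho>0$ and $\varepsilon\ge0$. A real sequence $\{t_k\}$ is *$(\rho,\varepsilon)$-stable* if the following hold for every $A\in\mathcal A$, every $x_0$, and every map $\tilde G$ with $q=\sup_x\|\tilde G(x)-Ax\|<\infty$:

(a) $\limsup\|x_k\|^{1/k}\le e^{-\rho}$ if $q=0$;

(b) $\limsup\|x_k\|\le(1+\varepsilon)q/\sigma$.

We denote by $\rho^*(\varepsilon)$ the supremum of the $\rho$ for which such a sequence exists.

The steps may be negative or unbounded, and they need not be periodic. In the proofs below we again take $L=1$ and $\sigma=1/\kappa$.

**LEMMA 5.2.** *If $\{t_k\}$ is $(\rho,\varepsilon)$-stable, $\varepsilon\le1$ and $\kappa\ge18$, then*

$$\limsup L|t_k|\le C\sqrt{\kappa(1+\varepsilon\kappa)}.$$

*Proof.* Choose $\lambda_1\in[\sigma,\sigma+\sigma^2]$ and $\lambda_2\in[1/2,1]$ so that no factor $1-t_k\lambda_l$ vanishes, and let $A=\operatorname{diag}(\lambda_1,\lambda_2)$. By (a), for each $j$ the product $\prod_{j<i<k}(I-t_iA)$ tends to zero as $k\to\infty$. In particular its norm is bounded by some $M_j$, and $\sum|t_k|=\infty$.

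We first observe that every solution of

$$x_{k+1}=(I-t_kA)x_k+t_kd_k,\qquad\|d_k\|\le1, \tag{5.1}$$

satisfies $\limsup\|x_k\|\le(1+\varepsilon)\kappa$. Given $\delta>0$, change each $d_j$ in turn by at most $\delta2^{-j-1}/(1+|t_j|M_j)$, so that $x_{j+1}$ differs from all earlier iterates whenever $t_j\ne0$. No iterate moves by more than $\delta$. The points $x_j$ with $t_j\ne0$ are now distinct. We may therefore define $\tilde G(x_j)=Ax_j-d_j$ at these points and $\tilde G(x)=Ax$ elsewhere. Apply (b) and let $\delta\to0$.

For $d_j\equiv(1,0)^T$, equation (5.1) has the stationary solution $(1/\lambda_1,0)^T$, and $1/\lambda_1\ge\kappa-1$. We disturb this solution just before a given large index $k$. Let $j(k)$ be the largest index with $\sum_{j(k)\le j<k}|t_j|\ge1/4$; then $j(k)\to\infty$ with $k$. Choose $\beta\in(0,1]$ so that $\beta$ times this sum equals $1/4$. For $j(k)\le j<k$, replace $d_j$ by $(1-\beta,\ \beta\operatorname{sign}t_j)^T$, which has norm at most 1.

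For these $j$, the products $\prod_{j<i<k}(1-t_i\lambda_l)$ lie in $[3/4,4/3]$. Hence the first component of $x_k$ changes by at most $1/3$, while the second becomes at least $3/16$. After one more step,

$$x_{k+1}^{(1)}\ge\kappa-1-\tfrac13(1+2\sigma|t_k|),\qquad|x_{k+1}^{(2)}|\ge\tfrac3{16}(|t_k|/2-1). \tag{5.2}$$

Let $t^*=\limsup|t_k|$. Make this modification along a subsequence on which $|t_k|\to t^*$. Choose the subsequence so sparse that the modified intervals are separated and the effect of all earlier modifications on $x_{k+1}$ tends to zero.

The second inequality in (5.2) gives $\frac3{16}(t^*/2-1)\le2\kappa$, so $t^*\le24\kappa$. The first component is then at least $\kappa-18$ in the limit. Consequently

$$(\kappa-18)^2+\tfrac9{256}\max\{t^*/2-1,0\}^2\le(1+\varepsilon)^2\kappa^2.$$

Since $(1+\varepsilon)^2\kappa^2-(\kappa-18)^2\le3\varepsilon\kappa^2+36\kappa$, the result follows. ∎

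**LEMMA 5.3.** *There is $c_2>0$, depending only on $\phi$, with the following property. If $\{t_k\}$ satisfies* (a) *and $\limsup L|t_k|<\tau/2$ for a real number $\tau\in[2,c_2\kappa]$, then $\rho\le C\tau^{1-a}/\kappa$.*

*Proof.* For $\lambda\in\sigma+\Omega$, the real normal $2\times2$ matrix with eigenvalues $\lambda,\bar\lambda$ belongs to $\mathcal A$. Discard finitely many steps so that $|t_i|\le\tau/2$ for all $i$. For all but finitely many $\lambda\in\sigma+\Omega$, condition (a) still gives

$$\limsup_{k\to\infty}\frac1k\sum_{i<k}\log|1-t_i\lambda|\le-\rho. \tag{5.3}$$

Take $c_2\le1/2$. Put $\hat s_i=t_i/(1-\sigma t_i)$ and $m_k=k^{-1}\sum_{i<k}|\hat s_i|$. Then $|\hat s_i|\le\tau$, and $|\log(1-t_i\lambda)|\le5\sigma|\hat s_i|$ for $\sigma\le\lambda\le2\sigma$. By (5.3),

$$\rho\le5\sigma\liminf m_k. \tag{5.4}$$

Let $\omega_0=\tau^{-1}\cos\phi$. We claim that, for $|s|\le\tau$,

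$$\int_{\omega_0}^1\log|1-s\omega e^{i\phi}|\,\omega^{-a-1}d\omega\ge c\tau^{a-1}|s|-C\log(2+|s|). \tag{5.5}$$

If $s>0$, the integral over $(0,\infty)$ is zero by (2.2). The part over $(0,\omega_0)$ is at most $-c\tau^{a-1}s$ by (2.1), and the part over $(1,\infty)$ is at most $C\log(2+s)$. If $s<0$, the logarithm is positive everywhere and is at least $c|s|\omega$ on $[\omega_0,2\omega_0]$. This proves (5.5).

We also have

$$\int_0^1\log|1-s\omega e^{i\phi}|\,d\omega\ge\int_0^1\log\big|1-|s|\omega\big|\,d\omega\ge\log(2+|s|)-C.$$

Adding a multiple of this inequality to (5.5), we obtain an absolutely continuous positive measure $\mu$ on $(0,1)$, of mass at most $C\tau^a$, such that

$$\int\log|1-s\omega e^{i\phi}|\,d\mu(\omega)\ge c\tau^{a-1}|s|-C,\qquad|s|\le\tau.$$

Consider the functions

$$f_k(\omega)=\frac1k\sum_{i<k}\log|1-\hat s_i\omega e^{i\phi}|-5\sigma m_k.$$

They are uniformly bounded above. Since $1-t_i(\sigma+z)=(1-\sigma t_i)(1-\hat s_iz)$, inequality (5.3) shows that $\limsup f_k\le0$ almost everywhere. Fatou's lemma gives

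$$0\ge\limsup\int f_k\,d\mu\ge\limsup\big[(c-C\sigma\tau)\tau^{a-1}m_k-C\big].$$

If $c_2$ is small enough, it follows that $\limsup m_k\le C\tau^{1-a}$. Now use (5.4). ∎

**THEOREM 5.4.** *There is $\varepsilon_0\in(0,1]$, depending only on $\phi$, such that (1.3) holds for $0\le\varepsilon\le\varepsilon_0$, $0<\eta\le1$ and $\kappa\ge\kappa_0(\phi,\eta)$. In particular, for large $\kappa$,*

$$c\,\kappa^{-(1+a)/2}\le\rho^*(0)\le C\,\kappa^{-(1+a)/2}.$$

*Proof.* By Lemma 5.2, a $(\rho,\varepsilon)$-stable sequence satisfies $\limsup L|t_k|<\tau/2$ with $\tau=C\kappa(\varepsilon+1/\kappa)^{1/2}$. This $\tau$ lies in $[2,c_2\kappa]$ when $\varepsilon$ is small and $\kappa$ is large. Lemma 5.3 then gives the upper bound.

For the lower bound, choose $c_3\le c_0^2$ with $C_1c_3^{1+\eta}\le1$. For $\kappa\ge1/c_3$, let $\tau$ be the largest power of two such that

$$\tau^2\le c_3\kappa\max\{1,\varepsilon\kappa\}^{1/(1+\eta)}.$$

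Then $\tau\le c_0\kappa$. The excess defined in (4.1) is zero if $\varepsilon\kappa\le1$, and it is at most $\varepsilon$ otherwise. Theorem 4.1, with $r=0$ and $\delta$ arbitrarily large, shows that the steps (4.1) are $(\rho,\varepsilon)$-stable with

$$\rho\ge c_\eta\kappa^{-(1+a)/2}(1+\varepsilon\kappa)^{(1-a)/(2+2\eta)}.$$

The last exponent is at least $(1-a)/2-\eta$. ∎

When $\varepsilon\kappa$ is large, we have not determined the factor hidden by $\eta$ in (1.3).

Two features of Definition 5.1 matter for the upper bound on $\rho^*$. First, (b) concerns the whole sequence of iterates. If the constant $1/\sigma$ is wanted only at cycle ends, Theorem 4.1 allows $\tau$ of order $\kappa$, and hence a rate of order $\kappa^{-a}$.

Second, the iteration has no memory. For symmetric $A$, Polyak's two-step method [14], with optimal step $t$ and momentum $\beta^2$, has a rate of order $\kappa^{-1/2}$. It transmits an error made $j$ steps earlier through $t\beta^jU_j(Y)$, where $U_j$ is the Chebyshev polynomial of the second kind and $Y$ is symmetric with $\|Y\|\le1$. The norms of these matrices have sum at most $t/(1-\beta)^2=1/\sigma$. The exponent $3/4$ therefore measures what is lost by keeping only one vector.

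## 6. Application to Specific Methods

### 6.1. Steepest Descent

Let $\Delta f(x,h)$ be the forward-difference gradient of $f$ with increments $h=(h_1,\dots,h_n)$. The next result retains the form of the limiting bound in [3, Theorem 5.1] for Lipschitz gradients, with $O(\kappa^{3/4})$ iterations per digit in place of order $\kappa$.

**THEOREM 6.1.** *Let $\nabla f$ be Lipschitz with constant $\ell$ near $x^*$, and let $\nabla f(x^*)=0$. Assume that $f$ has a symmetric second Fréchet derivative at $x^*$ with eigenvalues in $[\sigma,\sigma+L]$, where $\kappa\ge1/c_0$. Let $r\in(0,1)$, and use the steps of Corollary 4.2 with $\phi=0$. If $\|h\|_2$ and $\|x_0-x^*\|_2$ are sufficiently small, the iterates $x_{k+1}=x_k-t_k\Delta f(x_k,h)$ satisfy*

$$\|x_k-x^*\|_2\le\frac{C\kappa\|x_0-x^*\|_2}{1-r}\,e^{-c(1-r)k/\kappa^{3/4}}+\frac{\ell\|h\|_2}{2\sigma(1-r)},$$

*where $c$ and $C$ are absolute constants.*

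*Proof.* The $j$th component of $\Delta f(x,h)-\nabla f(x)$ is at most $\ell|h_j|/2$ in absolute value. Apply Corollary 4.2 with $G=\nabla f$ and $q(h)\le\ell\|h\|_2/2$. ∎

Theorem 5.4 allows arbitrary bounded perturbations. It does not assert that difference quotients are the worst among them.

### 6.2. Levenberg–Marquardt

Let $F\colon R^n\to R^m$ be continuously differentiable. Suppose that $F'(x)^TF(x)$ vanishes at $x^*$ and has a symmetric positive definite derivative $H$ there. For fixed $\mu>0$, take

$$G(x)=Y(x)^{-1}F'(x)^TF(x),\qquad Y(x)=\mu I+F'(x)^TF'(x).$$

Then $G'(x^*)=Y(x^*)^{-1}H$ is self-adjoint and positive definite in the inner product defined by $Y(x^*)$. Replacing $F'$ by difference quotients gives a consistent approximation rule for $G$. If the eigenvalues of $Y(x^*)^{-1}H$ lie in $[\sigma,\sigma+L]$ and $\kappa\ge1/c_0$, Corollary 4.2 therefore applies in this norm with $\phi=0$. The finite-difference method satisfies (4.7) with the exponent $(1+a)/2=3/4$.
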